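# Variety Can Replace Log-Concavity in Allocation with Costly Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noda and Okada showed that, for i.i.d. object values with a log-concave CDF, residual-surplus maximization reduces exactly to a single-dimensional problem in the favorite-object value. We extend their theorem at every variety and show that, with enough object types, log-concavity is needed only in the upper tail. Apart from a mild bound at zero, the rest of the distribution may have any number of modes, atoms, and gaps. The reduction is then exact at all capacities simultaneously. For densities on $[0,1]$ that vary by a factor of at most $C$, the worst-case number of object types required is $\Theta(C^{3/2})$. Some tail condition is indispensable: for one smooth distribution, no screening is optimal with one object type and suboptimal with any larger number.

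## 1 Introduction

A public agency that hands out appointments or housing units can learn about need without charging money. It can impose an ordeal. It can also offer a better chance of service to applicants who accept a unit other than their first choice. Both devices destroy surplus, and the second makes the design problem multidimensional.

Noda and Okada (2024, Theorem 1) found a condition under which the second device is useless. In a symmetric large market with $K$ object types and i.i.d. values drawn from $G$, suppose that $\log G$ is concave. Then the planner may allocate only favorite objects and screen only on the value of the favorite. They also gave a two-object example in which this reduction fails.

Log-concavity restricts the whole distribution. It excludes interior atoms, gaps in the support, and pronounced second modes. Yet an agent who faces many options usually has a favorite from the upper tail. We ask whether variety makes the rest of the distribution irrelevant to the reduction. A limiting argument cannot settle this, because exact optimality can be overturned by a menu option aimed at an arbitrarily rare group.

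Our first contribution is a more general reduction theorem for fixed $K$ (Theorem 1). We measure the failure of log-concavity by a rate $\kappa$. Non-favorite assignments can achieve no more than the planner could achieve if burned payments were discounted at that rate. The case $\kappa\equiv0$ is the theorem of Noda and Okada. The result also covers some marginals that are not log-concave, and a class of correlated values.

Our second and main contribution is that log-concavity above an arbitrarily high cutoff suffices once $K\ge K_0(G)$, provided that $G$ vanishes at least polynomially at zero (Theorem 2). The conclusion is an equality, and $K_0$ does not depend on capacity. With bounded support, a much weaker tail condition suffices and no screening is exactly optimal.

Our third contribution is to determine how much variety is needed. If the density on $[0,1]$ varies by a factor of at most $C$, no screening is optimal whenever $K\ge10C^{3/2}$. The exponent $3/2$ is best possible (Theorem 3).

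Finally, we show that some condition on the tail is necessary (Theorem 4). Without one, adding object types can create a case for screening where there was none.

## 2 Related Literature

Hartline and Roughgarden (2008) characterize optimal money burning with single-dimensional types. For heterogeneous objects, Goldner and Lundy (2024) and Ezra, Schoepflin, and Shaulker (2024) give guarantees relative to first-best welfare. Goldner, Lundy, and Tsilivis (2026) and Cai, Li, and Wu (2026) obtain constant-factor approximations to optimal residual surplus. Their environments are more general than ours, but their guarantees are approximate. We use their inequality bounding the dispersion of utility by the losses from deleting single coordinates.

Among exact results, the closest is that of Noda and Okada. Our Lemma 3 is a weighted version of their argument that upward incentive constraints suffice, which is itself related to Yang (2025). Haghpanah and Hartline (2014) give conditions for a favorite-value reduction under a revenue objective. Tokarski (2025) studies deterministic tolls and damages with two goods. Tokarski (2026) characterizes when menus of pure options are optimal if payments are prohibited. For symmetric goods, he shows that it suffices for higher-value agents to be more selective. Our results allow burned payments and allow that monotonicity to fail. The mixed options in our counterexamples are of the kind used by Tokarski (2026) and by Noda and Okada.

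## 3 Continuous Market

### 3.1 Model

A unit mass of unit-demand agents faces $K\ge2$ object types. Each type has capacity $m/K$, where $m\in(0,1)$. Valuation vectors $v\in[0,\bar v)^K$ have an exchangeable distribution $F$, where $\bar v\le\infty$ is the upper endpoint of the support. The favorite value $M=\max_kv_k$ has CDF $H$, with $H(0)=0$ and finite mean $\mu$. In an *i.i.d. market*, $F=G^{\otimes K}$ and $H=G^K$. We assume smoothness only where stated.

A mechanism consists of Borel maps $x(v)\in[0,1]^K$ and $p(v)\ge0$. Write
$$u(v)=v\cdot x(v)-p(v),\qquad q(v)=\sum_kx_k(v).$$
The mechanism is *feasible* if $q\le1$, $u\ge0$, $\mathbb E x_k\le m/K$ for all $k$, and $u(w)\ge w\cdot x(v)-p(v)$ for all $v,w$. Payments are burned, so residual surplus is $\mathbb Eu$. Its supremum is $\mathrm{OPT}(m)$, and a mechanism attaining it is *efficient*.

Let $R(m)$ be the value of the same problem with one good, capacity $m$, and value distribution $H$. Any mechanism for this *reduced market* can be run in the original market by awarding a favorite object, with ties broken uniformly. Hence $R(m)\le\mathrm{OPT}(m)$. The reduction is *exact* if
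$$\mathrm{OPT}(m)=R(m)\quad\text{for every }m\in(0,1).$$

*No screening* awards each agent her favorite with probability $m$ for free and yields $m\mu$. It is optimal in the reduced market exactly when $H$ is new better than used in expectation (NBUE), meaning that $\mathbb E[M-a\mid M>a]\le\mu$ for all $a$ (Noda and Okada, Theorem 4).

### 3.2 Reduction at a Fixed Variety

By *level $t$* we mean a fixed version of the law of $v$ given $M=t$, relabeled so that $v_1=t$. In an i.i.d. market, away from atoms, the other coordinates are independent draws from $G$ truncated at $t$. Let $D_t=(t-v_k)_k$ be the vector of *gaps* at level $t$.

**Definition 1.** A continuous nondecreasing function $c:(0,\bar v)\to(0,\infty)$ is a *gap scale* if, for all $s<t$, levels $s$ and $t$ can be coupled so that $\mathbb E[c(s)D_s\mid D_t]\le c(t)D_t$ coordinatewise.

Every marginal in the model of Noda and Okada has an explicit gap scale. Let $\rho=g/G$ be the reverse hazard rate, and put
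$$n(z,t)=\rho(t)\int_z^tG(y)\,dy-\bigl(G(t)-G(z)\bigr).$$

**Proposition 1.** In an i.i.d. market, let $G$ be twice continuously differentiable with $g>0$ on $(0,\bar v)$. Define
$$\kappa(t)=\sup_{0\le z<t}\frac{n(z,t)_+}{\int_z^t(G(y)-G(z))\,dy}.$$
Then $c(t)=\exp\int_{t_0}^t\kappa$ is a gap scale for any $t_0\in(0,\bar v)$. Moreover, $\kappa\equiv0$ if and only if $\log G$ is concave.

**Theorem 1 (Reduction with Discounted Payments).** Let $F$ be exchangeable, let $H$ be continuous, and let $c$ be a gap scale.

(i) For every $\lambda\ge0$,
$$\mathrm{OPT}(m)\le\lambda m+\max\Bigl\{0,\ \mu-\lambda,\ \sup_{0<a<\bar v}\mathbb E\Bigl[M-\frac{a\,c(a)}{c(M)}-\lambda;\ M>a\Bigr]\Bigr\}.$$

(ii) The reduction is exact if $c$ is constant. It is also exact if there is $\tau\in(0,\bar v]$ with $H(\tau)>0$ such that $c$ is constant on $[\tau,\bar v)$ and, for all $a\in(0,\tau)$,
$$\mathbb E[M;M\le a]+\mathbb E\Bigl[\frac{a\,c(a)}{c(M)};M>a\Bigr]\ge\frac{H(a)}{H(\tau)}\,\mathbb E\min\{M,\tau\}.\tag{1}$$

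(iii) No screening is efficient if $\mathbb E[M-a\,c(a)/c(M)\mid M>a]\le\mu$ for all $a\in(0,\bar v)$.

A non-favorite assignment is a payment in kind whose cost is the agent's gap. It can screen more cheaply than an ordeal when high types have smaller gaps than low types. The ratio $c(a)/c(M)$ bounds this advantage. The next result shows that the extension is strict.

**Corollary 1.** The reduction is exact for every $K$ in each of the following markets.

(i) Values are i.i.d. with $G(t)=1-\sqrt{1-t}$, which is not log-concave.

(ii) Values are $v_k=\psi(\theta+\varepsilon_k)$ and have finite mean. Here $\psi:\mathbb R\to(0,\infty)$ is an increasing convex bijection. The $\varepsilon_k$ are i.i.d. with a positive density and a log-concave CDF. The common term $\theta$ is independent of them and has a positive log-concave density.

Part (ii) includes positively equicorrelated Gaussian copulas with Weibull marginals of shape $\alpha\le1$. For these, $\psi=(-\log(1-\Phi))^{1/\alpha}$ is convex, where $\Phi$ is the standard normal CDF. Noda and Okada study this form of within-agent correlation numerically, in finite markets.

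### 3.3 Reduction at Large Variety

From now on, values are i.i.d.

**Definition 2.** A distribution with $\bar v<\infty$ is *diffuse at the top* if there are $t_0<\bar v$ and $\theta\in(0,1)$ such that
$$G(t)-G(t-\theta\delta)\le\tfrac12\bigl(G(t)-G(t-\delta)\bigr)\quad\text{whenever }t_0\le t-\delta<t\le\bar v.$$

Thus no interval near the top has most of its mass in an arbitrarily thin upper slice. The condition holds if $\log G$ is concave near $\bar v$. It also holds if $(\bar v-t)g(t)/(1-G(t))$ is bounded away from zero and infinity near $\bar v$, as it is for every Beta distribution. Appendix B.4 verifies both claims.

**Theorem 2 (Reduction under a Tail Condition).** Suppose that $G$ has finite mean and that $G(s)=O(s^\beta)$ as $s\downarrow0$ for some $\beta>0$. Suppose also that either

(a) $\bar v=\infty$ and $\log G$ is concave on some interval $[t_0,\infty)$, or

(b) $\bar v<\infty$ and $G$ is diffuse at the top.

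Then there is $K_0$, depending only on $G$, such that the reduction is exact for all $K\ge K_0$. In case (b), no screening is efficient for all $K\ge K_0$ and all $m$.

Case (a) covers every eventually nonincreasing density. Examples include all finite-mean finite mixtures of gamma, Weibull, lognormal, and Pareto distributions and positive point masses. The von Mises condition $((1-G)/g)'\to\gamma\ge0$ also forces $g'<0$ eventually. Consequently, given the bound at zero, the Gumbel and Fréchet results that Noda and Okada derive in the reduced market describe the unrestricted optimum without global log-concavity.

The proof compares two rates. Agents whose favorite lies below the regular tail have exponentially small mass. Treating them worse than a slightly higher group requires waste within that group. We show that mixed options can reduce this waste by at most a polynomial factor in $K$. The higher group is exponentially more numerous, so these options eventually cost more than they gain.

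### 3.4 How Much Variety Is Needed

Let $\mathcal G_C$ be the class of distributions on $[0,1]$ with a density satisfying $\sup g\le C\inf g$.

**Theorem 3 (The Critical Variety).**

(i) If $G\in\mathcal G_C$ and $K\ge10C^{3/2}$, then no screening is efficient at every capacity. In particular, the reduction is exact.

(ii) For every sufficiently large $K$ and every $C$ with $K\le(C/40)^{3/2}$, there is $G\in\mathcal G_C$ such that $\mathrm{OPT}(m)>R(m)=m\mu$ for all $m$.

To see where the exponent comes from, let the density be of order $1/C$ just below a spike of width and mass $1/K$ at the top. Favorite values then have spread $\sigma\approx C/K$. Offer a bonus $\varepsilon$ for accepting either of one's two best objects. This gains about $\varepsilon\sigma$ through targeting. It loses about $\varepsilon^2/\sigma$ through mismatch outside the spike, and about $1/K$ inside it. The best bonus is profitable when $\sigma^3\gg1/K$, that is, when $K\ll C^{3/2}$. Part (i) shows that no other density or menu does better in order of magnitude.

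### 3.5 Scope of the Reduction

**Theorem 4 (A Tail Condition Is Necessary).** Let $\bar v=1$. Suppose that $G$ has a density that is bounded on $[0,t]$ for each $t<1$, and that
$$\frac{(1-t)g(t)}{1-G(t)}\to0\quad\text{as }t\uparrow1.$$
Then no screening is inefficient for every $K\ge2$ and every $m$. For all large $K$, the reduction fails at every capacity. For
$$G(t)=1-\frac1{1-\log(1-t)},$$
it fails at every capacity for every $K\ge2$, although no screening is efficient with a single object type.

Theorems 2 and 4 therefore give a sharp boundary. Among such densities for which $(1-t)g(t)/(1-G(t))$ has a finite limit, the reduction is eventually exact if and only if the limit is positive. The example also shows that the persistence of no screening as variety grows (Noda and Okada, Corollary 1) can fail without log-concavity.

## 4 Concluding Remarks

With enough object types and a regular upper tail, a planner loses nothing by assigning only favorite objects, even when the rest of the value distribution is irregular. For bounded densities, the variety required has a tight polynomial order.

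Our results keep the continuum of agents and equal capacities. The sufficient conditions are not necessary in general, and we have not determined the order of $K_0$ for unbounded distributions.

# Appendix

## A Tools for the Reduction

Averaging a feasible mechanism over relabelings of the objects preserves feasibility and residual surplus. We may therefore take $u$ and $q$ to be symmetric. Define the *waste*
$$\pi(v)=Mq(v)-u(v)=p(v)+\sum_kx_k(v)(M-v_k)\ge0.$$
Let $U(t),Q(t),\Pi(t)$ be the means of $u,q,\pi$ at level $t$, so that $U(t)=tQ(t)-\Pi(t)$. With $N(a)=\mathbb E\min\{M,a\}$, put
$$\Psi_\lambda(a)=\mathbb E[M-a-\lambda;M>a]=\mu-\lambda+\lambda H(a)-N(a).\tag{2}$$
In particular, $\Psi_\lambda(\bar v)=0$.

### A.1 Single-Dimensional Bounds

**Lemma 1.** The reduction is exact if $\mathbb E[u-\lambda q]\le\max\{0,\sup_{a\ge0}\Psi_\lambda(a)\}$ for all feasible mechanisms and all $\lambda\ge0$.

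*Proof.* The function $R$ is finite, nondecreasing, and concave on $[0,1]$. Let $\lambda\ge0$ be a supergradient at $m$. Posting price $a$ and allocating nothing are both reduced mechanisms. Hence the right side is at most $\sup_b(R(b)-\lambda b)=R(m)-\lambda m$. Now use $\mathbb Eq\le m$. ∎

**Lemma 2 (Imitation).** Suppose that levels $s<t$ can be coupled with $\mathbb E[D_s\mid D_t]\le\Gamma D_t$, where $\Gamma\ge1$. Then $U(s)\ge sQ(t)-\Gamma\Pi(t)$. Equivalently,
$$\Gamma\Pi(t)-\Pi(s)\ge s\,(Q(t)-Q(s)).$$

*Proof.* Let $w$ and $v$ be the coupled types at levels $s$ and $t$. Incentive compatibility gives $u(w)\ge sq(v)-x(v)\cdot D_s-p(v)$. Conditional on $v$, the right side has mean at least $sq(v)-\Gamma\pi(v)$. ∎

The next lemma adapts the chain, layer-cake, and exchange steps of Noda and Okada to weighted objectives.

**Lemma 3 (Thresholds).** Let $H$ be atomless on an interval $I$, and let $b:I\to\mathbb R_+$ be continuous and nondecreasing. Let Borel functions $Q:I\to[0,1]$ and $P:I\to\mathbb R_+$ satisfy
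$$P(t)-P(s)\ge b(s)(Q(t)-Q(s))\quad\text{for }s<t.$$
Let $f$ be integrable and $\omega\ge0$ be Borel. Suppose that $\{f-y\omega>0\}$ is an upper subset of $I$ for each $y\ge0$. Then
$$\int_I(fQ-\omega P)\,dH\le\max\Bigl\{0,\ \int_If\,dH,\ \sup_{a\in I}\int_{I\cap(a,\infty)}(f-b(a)\omega)\,dH\Bigr\}.$$

*Proof.* For $z\in(0,1]$, let $y_z(t)=\sup\{b(s):s\in I,\ s\le t,\ Q(s)<z\}$, with $\sup\emptyset=0$. This function is monotone in both arguments and left-continuous in $z$, hence jointly Borel. We first show that
$$P(t)\ge\int_0^{Q(t)}y_z(t)\,dz.\tag{3}$$

Assume $Q(t)>0$. Fix $\epsilon>0$ and set $z_i=iQ(t)/n$ for $1\le i\le n$. Let $i_0$ be the first index for which the set defining $y_{z_i}(t)$ is nonempty. If there is none, (3) is trivial. Otherwise choose $s_{i_0}\le\dots\le s_n\le s_{n+1}=t$ with $Q(s_i)<z_i$ and $b(s_i)\ge y_{z_i}(t)-\epsilon$ for $i\le n$. The ordering is obtained by passing to running maxima. Summing the hypothesis gives
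$$P(t)\ge\sum_{i=i_0}^nb(s_i)\bigl(Q(s_{i+1})-Q(s_i)\bigr).$$
Each $Q(s_i)$ with $i\le n$ has a nonpositive coefficient. Raising it to $z_i$ yields $P(t)\ge\frac{Q(t)}n\sum_{i<n}y_{z_i}(t)-\epsilon$. Letting $\epsilon\to0$ and $n\to\infty$ proves (3).

By (3) and Fubini's theorem, it suffices to bound $\int_I\phi\,dH$ for each $z$, where $\phi=\mathbf 1\{Q\ge z\}(f-y_z\omega)$. If $\phi\le0$ everywhere, we are done. Otherwise let $t^*=\inf\{\phi>0\}$. Set $a=\sup\{s\in I:s<t^*,\ Q(s)<z\}$ and $y=b(a)$. If that set is empty, put $a=\inf I$ and $y=0$. There are three ranges.

- For $t<a$, we have $\phi(t)\le0$.
- For $a<t<t^*$, we have $Q(t)\ge z$ and $y_z(t)\ge y$. Hence $\phi(t)\le f(t)-y\omega(t)$.
- For $t>t^*$, some $t'\in[t^*,t)$ has $\phi(t')>0$. Since $y_z(t')\ge y$, the function $f-y\omega$ is positive at $t'$, and therefore at $t$. Again $\phi(t)\le f(t)-y\omega(t)$.

Thus $\int_I\phi\,dH\le\int_{I\cap(a,\infty)}(f-y\omega)\,dH$. ∎

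### A.2 Couplings and Deletion

Values are i.i.d. in this subsection.

**Lemma 4 (Coupling).** Let $G$ be positive and locally Lipschitz on an open interval $I$. Let $\kappa\ge0$ be measurable and locally bounded on $I$, and put $c=\exp\int\kappa$. Suppose that
$$n(z,t)\le\kappa(t)\int_z^t(G(y)-G(z))\,dy$$
for almost every $t\in I$ and all $z\in[0,t)$. Then the couplings of Definition 1 exist for all $s<t$ in $I$.

*Proof.* Fix $d>0$, let $z=t-d/c(t)$, and extend $G$ by zero to negative arguments. For a non-favorite coordinate at level $t$,
$$\mathbb E\min\{c(t)(t-v_k),d\}=\frac{c(t)}{G(t)}\int_z^tG(y)\,dy.$$
This is locally Lipschitz in $t$. Since $z'=1+\kappa(t)(t-z)$, its derivative is, almost everywhere,
$$\frac{c(t)}{G(t)}\Bigl[\kappa(t)\int_z^t(G(y)-G(z))\,dy-n(z,t)\Bigr]\ge0.$$
For $z<0$, the bracket equals its value at $z=0$.

By Strassen (1965), if bounded nonnegative variables satisfy $\mathbb E\min\{X,d\}\le\mathbb E\min\{Y,d\}$ for all $d>0$, then they can be coupled with $\mathbb E[X\mid Y]\le Y$. Apply this independently to each coordinate. ∎

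Call level $t$ *$\gamma$-balanced* if
$$\int_{(z,t]}(y-z)\,dG(y)\le\gamma\int_{(z,t]}(t-y)\,dG(y)\quad\text{for all }z\in[0,t).$$
Let $L_k(v)=u(v)-u(0,v_{-k})\ge0$ be the loss from deleting coordinate $k$.

**Lemma 5 (Deletion).** At a $\gamma$-balanced level $t$,
$$\mathbb E\,(U(t)-u)_+\le\sum_{k\ge2}\mathbb EL_k\le\gamma\Pi(t).$$

*Proof.* The first inequality is that of Goldner, Lundy, and Tsilivis (2026) and Cai, Li, and Wu (2026), applied within a level. For an independent copy $v'$, Jensen's inequality bounds the left side by $\mathbb E(u(v')-u(v))_+$. Replace the coordinates of $v$ by those of $v'$ one at a time. Since $u$ is nondecreasing, step $k$ raises $u$ by at most $L_k$ evaluated at the new vector. That vector has the law of $v$.

For the second inequality, fix $v_{-k}$. Incentive compatibility makes $x_k$ nondecreasing in $v_k$, with $L_k=\int_0^{v_k}x_k(y,v_{-k})\,dy$. So $x_k$ is a nonnegative mixture of indicators of upper intervals. For an interval with left endpoint $z$, the loss is $(v_k-z)_+$, and balance applies. Mixing gives $\mathbb EL_k\le\gamma\,\mathbb E[x_k(t-v_k)]$. Sum over $k$. ∎

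**Lemma 6 (A Type Against a Level).** Let level $t$ be $\gamma$-balanced, let $w$ be any type with maximum $s>0$, and let $\Gamma\ge1$. Let $E$ be an event of probability at least $1/2$ at level $t$. Suppose that, for each $v\in E$, the coordinates of $w$ can be permuted so that $s-w_k\le\Gamma(t-v_k)$ for all $k$. Then
$$Q(t)-q(w)\le\Bigl(\frac{1+2\gamma}t+\frac{2\Gamma}s\Bigr)\Pi(t).$$

*Proof.* For $v\in E$, symmetry and incentive compatibility give $sq(w)\ge u(w)\ge sq(v)-\Gamma\pi(v)$. Hence
$$u(v)\le tq(v)\le tq(w)+t\Gamma\pi(v)/s.$$
By Lemma 5,
$$U(t)\le\mathbb E[u\mid E]+2\gamma\Pi(t)\le tq(w)+(2t\Gamma/s+2\gamma)\Pi(t).$$
Add $\Pi(t)$ and divide by $t$. ∎

## B Proofs of the Positive Results

### B.1 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* We have $n(z,t)=\int_z^t(\rho(t)-\rho(y))G(y)\,dy$. Let $t$ range over a compact subset of $(0,\bar v)$. For $z$ near $t$, the numerator of $\kappa$ is $O((t-z)^2)$, and the denominator is at least a constant times $(t-z)^2$. For other $z$, the numerator is bounded and the denominator is bounded away from zero. So $\kappa$ is locally bounded. It is also lower semicontinuous, and Lemma 4 applies.

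If $\rho$ is nonincreasing, then $n\le0$ and $\kappa\equiv0$. Conversely, letting $z\uparrow t$ shows that $\kappa(t)\ge\rho'(t)/\rho(t)$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\Gamma=c(t)/c(s)$. It shows that $P=c\Pi$ satisfies the hypothesis of Lemma 3 on $(0,\bar v)$, with $b(t)=tc(t)$. Take $f(t)=t-\lambda$ and $\omega=1/c$, so that $f-y\omega$ is increasing. Let $N_c(a)$ denote the left side of (1). Lemma 3 gives
$$\mathbb E[u-\lambda q]\le\max\{0,\ \mu-\lambda,\ \sup_a\Psi^c_\lambda(a)\},$$
where
$$\Psi_\lambda^c(a)=\mathbb E\Bigl[M-\frac{ac(a)}{c(M)}-\lambda;M>a\Bigr]=\mu-\lambda+\lambda H(a)-N_c(a).$$
This proves (i), and taking $\lambda=\mu$ proves (iii).

For (ii), $\Psi^c_\lambda(a)=\Psi_\lambda(a)$ whenever $c$ is constant on $[a,\bar v)$. For $a<\tau$, put $r=H(a)/H(\tau)$. Then (1) and (2) give $\Psi^c_\lambda(a)\le(1-r)\Psi_\lambda(0)+r\Psi_\lambda(\tau)$. Lemma 1 completes the proof. ∎

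### B.2 Proof of Corollary 1

(i) Take $c(t)=(1-t)^{-1/2}$ and write $r=\sqrt{1-t}$. At level $t$,
$$\Pr\bigl(c(t)(t-v_k)\le d\bigr)=\min\Bigl\{1,\frac{d}{(1+\sqrt{1+d/r})\,G(t)}\Bigr\}.$$
This is nonincreasing in $t$, so quantile couplings show that $c$ is a gap scale.

The variable $\xi=\sqrt{1-M}$ is the minimum of $K$ uniforms. With $b=\sqrt{1-a}$, the condition of Theorem 1(iii) reads
$$\mathbb E\xi^2-\mathbb E[\xi^2\mid\xi<b]\le(1-b^2)\,\mathbb E[\xi/b\mid\xi<b].$$
The left side is at most $\min\{2/((K+1)(K+2)),\,(1-b)^K\}$. Given $\xi<b$, the ratio $\xi/b$ has density proportional to $(1-by)^{K-1}$. This dominates the density of $\xi$ in likelihood ratio, so the right side is at least $(1-b^2)/(K+1)$.

If $b^2\le1/2$, the first term of the minimum suffices. Otherwise $(1-b)^{K-1}\le3^{1-K}\le1/(K+1)$, and the second suffices. Finally, $G$ is not log-concave because $\rho(t)\to\infty$ as $t\uparrow1$.

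(ii) Let $Y=\max_k\varepsilon_k$, and let $G_\varepsilon$ be the CDF of $\varepsilon_k$. Given $Y=y$, the non-favorite shortfalls $d_k=Y-\varepsilon_k$ are i.i.d. and independent of $\theta$. Their survival function $G_\varepsilon(y-d)/G_\varepsilon(y)$ is nondecreasing in $y$.

Because $\theta$ has a log-concave density, the law of $Y$ given $\theta+Y=r$ increases with $r$ in likelihood ratio. The shortfalls can therefore be coupled to increase with $r$. The gap $\psi(r)-\psi(r-d_k)$ is nondecreasing in both $r$ and $d_k$. Hence $c\equiv1$ is a gap scale, and Theorem 1(ii) applies. ∎

### B.3 Proof of Theorem 2(a)

Here $A$ denotes constants that depend only on $G$. After increasing $t_0$, we may assume that $G$ is positive and locally Lipschitz on $[t_0,\infty)$. The right derivative $\rho$ of $\log G$ is positive and nonincreasing there. It tends to zero because it is integrable.

**Step 1: Exact imitation in the tail.** For $z\ge t_0$, we have $n(z,t)\le0$. For $z<t_0$,
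$$n(z,t)\le\rho(t)t_0-\int_{t_0}^t(\rho(y)-\rho(t))G(y)\,dy.$$
By monotone convergence, the right side tends to $-(1-G(t_0))<0$. So there is $\tau_1>t_0$ such that $n(z,t)\le0$ for all $t>\tau_1$ and $z<t$. Lemmas 4 and 2 give
$$\Pi(t)-\Pi(s)\ge s(Q(t)-Q(s))\quad\text{for }\tau_1<s<t.\tag{4}$$
Fix $\tau_2>\tau_1$. Then fix $\tau_3>\tau_2$ with $G(\tau_1)<G(\tau_2)G(\tau_3)$. Put $J=(\tau_1,\tau_2]$ and $\Lambda=\tau_3/H(\tau_3)$.

**Step 2: A lower bound on every allocation.** On $[t_0,\tau_2]$, the density is bounded above and away from zero. All levels in $J$ are therefore $A$-balanced. For $z\ge t_0$, this follows from the density bounds. For $z<t_0$, the left integral in the definition of balance is at most $\tau_2$, and the right one is at least $\int_{(t_0,\tau_1]}(\tau_1-y)\,dG>0$.

By a union bound, with probability at least $1/2$ all non-favorite gaps at a level in $J$ are at least $\eta=1/(AK)$. Lemma 6 with $\Gamma=\max\{1,s/\eta\}$ gives
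$$q(w)\ge Q(t)-A(K+1/s)\Pi(t)\tag{5}$$
for every $t\in J$ and every type $w$ with maximum $s>0$.

**Step 3: Charging the low types to $J$.** Let $\lambda\ge\tau_2$, and put $\lambda'=\min\{\lambda,\Lambda\}$ and $h_J=H(\tau_2)-H(\tau_1)$. On $\{M\le\tau_1\}$ we have $u-\lambda q\le-(\lambda'-M)q$, with $0<\lambda'-M\le\Lambda$. Averaging (5) over $J$ gives
$$\mathbb E[u-\lambda q;M\le\tau_1]\le-k\int_JQ\,dH+k'\int_J\Pi\,dH,$$
where
$$k=\frac{\mathbb E[\lambda'-M;M\le\tau_1]}{h_J},\qquad k'=\frac{A\Lambda\,\mathbb E[K+1/M;M\le\tau_1]}{h_J}.$$

Fix an integer $j>1/\beta$. The maximum of the first $j$ coordinates has an integrable reciprocal, so $\mathbb E[1/M;M\le\tau_1]\le A\,G(\tau_1)^{K-j}$. Hence
$$k'\le AK\Bigl(\frac{G(\tau_1)}{G(\tau_2)G(\tau_3)}\Bigr)^K\le1$$
for large $K$, uniformly in $\lambda$. Since $U-\lambda Q=(t-\lambda)Q-\Pi$, we obtain
$$\mathbb E[u-\lambda q]\le\int_{(\tau_1,\infty)}(fQ-\omega\Pi)\,dH,$$
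with $f(t)=t-\lambda-k\mathbf 1_J(t)$ and $\omega(t)=\mathbf 1\{t>\tau_2\}$.

**Step 4: Comparing thresholds.** On $J$ we have $f\le0$, and above $J$ the function $f-y\omega$ is increasing. By (4), Lemma 3 applies with $b(t)=t$. Take $K$ so large that $\tau_1(1-H(\tau_2))\ge\Lambda H(\tau_2)$. The nonzero candidates in Lemma 3 are as follows.

- A threshold $a>\tau_2$ gives $\Psi_\lambda(a)$.
- The integral of $f$ equals $\Psi_\lambda(0)+(\lambda-\Lambda)_+H(\tau_1)$.
- A threshold $a\in J$ gives at most $\mathbb E[M-\lambda-\tau_1;M>\tau_2]\le\Psi_\lambda(0)+(\lambda-\Lambda)H(\tau_2)$.

By (2), $\Psi_\lambda(\tau_3)\ge\Psi_\lambda(0)+(\lambda-\Lambda)H(\tau_3)$. So the last two candidates are at most $\max\{\Psi_\lambda(0),\Psi_\lambda(\tau_3)\}$. Thus
$$\mathbb E[u-\lambda q]\le\max\{0,\ \Psi_\lambda(0),\ \sup_{a>\tau_2}\Psi_\lambda(a)\}\quad\text{for all }\lambda\ge\tau_2.\tag{6}$$

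**Step 5: Small multipliers.** For large $K$, we have $N(a)\ge\tau_2H(a)$ for all $a>\tau_2$. Indeed, if $a\le\tau_3$, then $N(a)\ge\tau_2(1-H(\tau_2))\ge\tau_2H(\tau_3)$. If $a\ge\tau_3$, then $N(a)\ge\tau_3(1-H(\tau_3))\ge\tau_2$. The latter bound also gives $\mu\ge\tau_2$.

By (2), the right side of (6) at $\lambda=\tau_2$ therefore equals $\mu-\tau_2$. Since $q\le1$, every $\lambda<\tau_2$ satisfies
$$\mathbb E[u-\lambda q]\le(\mu-\tau_2)+(\tau_2-\lambda)=\Psi_\lambda(0).$$
No requirement on $K$ involved $\lambda$, $m$, or the mechanism. Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 2(b)

Normalize $\bar v=1$, and let $\Delta_t(\delta)=G(t)-G(t-\delta)$. Define $\alpha>0$ by $\theta^\alpha=1/2$, and put $\delta_0=(1-t_0)/2$ and $A_0=2\delta_0^{-\alpha}$. Iterating Definition 2 at scales below $\delta_0$, and using monotonicity above that scale, gives
$$\Delta_t(\delta')\le A_0(\delta'/\delta)^\alpha\Delta_t(\delta)\quad\text{for }t\in[1-\delta_0,1],\ 0<\delta'\le\delta\le1.\tag{7}$$
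In particular, $\Delta_t(\delta)\le A_0\delta^\alpha$. Since $\mu\to1$, we may assume $\mu>\max\{1-\delta_0,1/2\}$ and $G(\mu)\ge1/2$. Constants $A$ and $A_1$ depend only on $G$.

**Step 1: Three consequences of (7).** Let $t\in(\mu,1)$.

First, level $t$ is $A$-balanced. At least half the mass of $(z,t]$ lies at distance at least $(2A_0)^{-1/\alpha}(t-z)$ from $t$.

Second, suppose that $K\Delta_t(\eta)\ge1/8$ for some $\eta\le1$. Then
$$t-\mu\le\mathbb E(t-M)_+\le\int_0^1e^{-K\Delta_t(\delta)}d\delta\le\eta+\int_\eta^\infty e^{-(\delta/\eta)^\alpha/(8A_0)}d\delta<A_1\eta$$
for a constant $A_1>1$. Consequently $\eta_t=(t-\mu)/A_1$ satisfies $K\Delta_t(\eta_t)<1/8$. With probability at least $3/4$, all non-favorite gaps at level $t$ are then at least $\eta_t$.

Third, let $d_K=\mathbb E(\mu-M)_+=\mathbb E(M-\mu)_+$. A union bound gives $\Pr(|M-\mu|<\delta)\le KA_0(2\delta)^\alpha$. Choosing $\delta$ to make this $1/2$ shows that $d_K\ge K^{-1/\alpha}/A$.

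**Step 2: Comparing a type with a high level.** Fix $\epsilon\in(0,1/2)$, and let $r=1-G(1-\epsilon)>0$. Call a type *rich* if at least $rK/2$ of its values exceed $1-\epsilon$. By the Chernoff bound, a type fails to be rich with probability at most $e^{-rK/8}$.

Choose $\delta\in(0,1)$ with $A_0\delta^\alpha\le r/32$. At level $t$, the expected number of non-favorite gaps below $\delta$ is at most $rK/16$. Let $E$ be the event that there are at most $rK/4$ such gaps and that none is below $\eta_t$. By Markov's inequality and Step 1, $\Pr(E)\ge1/2$.

For any type $w$, Lemma 6 applies with $\Gamma=1/\eta_t$. If $w$ is rich and $K\ge4/r$, it applies with $\Gamma=\max\{1/\delta,\epsilon/\eta_t\}$. To see this, put the favorite of $w$ first. Then place values of $w$ above $1-\epsilon$ in the coordinates where $v$ has a gap below $\delta$.

Write $s=\max_kw_k$, and note that $s\ge1/2$ for rich types. In both cases we obtain
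$$(t-\mu)(Q(t)-q(w))\le A\Bigl[\frac{1-\mu}\delta+\epsilon+\frac{\mathbf 1\{w\text{ not rich}\}}s\Bigr]\Pi(t).\tag{8}$$

**Step 3: Summation.** We have the identity
$$\mathbb E[(M-\mu)q]=\frac1{d_K}\iint(t-\mu)_+(\mu-s)_+(Q(t)-q(w))\,dH(t)\,dF(w).$$
By (8) and the Cauchy–Schwarz inequality, this is at most
$$A\Bigl[\frac{1-\mu}\delta+\epsilon+\frac{e^{-rK/16}(\mathbb EM^{-2})^{1/2}}{d_K}\Bigr]\mathbb E\pi.$$
The moment $\mathbb EM^{-2}$ is finite and nonincreasing in $K$ once $K>2/\beta$. Choose $\epsilon$ with $A\epsilon<1/2$. The other two terms vanish as $K\to\infty$. So for large $K$, every feasible mechanism satisfies
$$\mathbb Eu=\mathbb E[Mq]-\mathbb E\pi\le\mu\,\mathbb Eq\le m\mu.$$
No screening attains this bound. ∎

**The sufficient conditions for diffuseness.** If $\rho$ is nonincreasing on $(t_0,1)$, then $G(t_0)\rho\le g\le\rho$ there. The top fraction $\theta$ of any subinterval thus has at most a share $\theta/G(t_0)$ of its mass.

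Next let $S(y)=1-G(1-y)$. Suppose that $a\le yS'(y)/S(y)\le b$ for small $y$, with $0<a\le1$. On an interval $[y_1,y_2]$ of length $\delta$,
$$S'(y)\le b\,\frac{S(y_2)}{y_2}\Bigl(\frac{y_2}y\Bigr)^{1-a}\le b\,\frac{S(y_2)}{y_2}\Bigl(\frac\delta{y-y_1}\Bigr)^{1-a}.$$
On the half of the interval adjacent to $y_2$, we have $S'\ge a2^{-b}S(y_2)/y_2$. Hence $[y_1,y_1+\theta\delta]$ has a share $O(\theta^a)$ of the mass, uniformly over such intervals.

### B.5 Proof of Theorem 3(i)

Let $g_-=\inf g$ and $g_+=\sup g$, so that $g_-\ge1/C$. We use two facts.

First, couple two levels $s<t$ at a common quantile $\zeta$ in each coordinate. The gap at $s$ is at most $(1-\zeta)G(s)/g_-$, and the gap at $t$ is at least $(1-\zeta)G(t)/g_+$. So Lemma 2 holds with $\Gamma=C$.

Second, every level is $\sqrt C$-balanced. On $[z,t]$, the negative part of the affine function $(y-z)-\sqrt C(t-y)$ has exactly $C$ times the area of its positive part.

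**Step 1: A covariance identity.** Put
$$Z(t)=U(t)/t,\qquad\bar Z(t)=\mathbb E[Z(M)\mid M<t],\qquad e(t)=\mathbb E[t-M\mid M<t].$$
Since $Q=Z+\Pi/t$,
$$\mathbb E[u-\mu q]=\operatorname{Cov}(M,Z(M))-\mu\,\mathbb E[\Pi(M)/M].\tag{9}$$
The derivative of $H\cdot(t-e)\bar Z$ with respect to $H$ is $tZ-e(Z-\bar Z)$. Integrating gives
$$\operatorname{Cov}(M,Z(M))=\int e(t)(Z(t)-\bar Z(t))\,dH(t).\tag{10}$$

**Step 2: Bounding $Z-\bar Z$.** Fix $t$, and draw $K$ independent values from $G$ truncated at $t$. Let $S$ be their maximum and $W$ the other $K-1$ values. Let $V$ be the last $K-1$ draws. Then $(t,V)$ has the law of level $t$. Given $S$, the vector $(S,W)$ has the law of level $S$.

The variable $\xi=G(S)/G(t)$ has density $K\xi^{K-1}$. The density bounds give
$$t/S\le C/\xi,\qquad t/S-1\le C(1/\xi-1).$$
Let $h=2\log C/(K-1)\le1$ and $\xi_0=e^{-h}$. Write $\xi'(V)=G(\max V)/G(t)$. Relative to the law of $V$, the law of $W$ has density $K(1-\xi')$. Its restriction to the event $\{\xi\ge\xi_0\}$ has density
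$$\varphi=K(1-\max\{\xi',\xi_0\})\le Kh.$$
Decompose $t(Z(t)-\bar Z(t))=T_1+T_2+T_3$, where
$$\begin{aligned}
T_1&=t\,\mathbb E[Z(t)-Z(S);\ \xi<\xi_0],\\
T_2&=\mathbb E[U(t)-u(t,W);\ \xi\ge\xi_0],\\
T_3&=\mathbb E[u(t,W)-(t/S)u(S,W);\ \xi\ge\xi_0].
\end{aligned}$$

Lemma 2 gives $Z(t)-Z(s)\le Q(t)-Z(s)\le C\Pi(t)/s$. Hence
$$T_1\le C^2\,\mathbb E[1/\xi;\xi<\xi_0]\,\Pi(t)=\frac K{K-1}\Pi(t)\le2\Pi(t).$$

Next, $T_2=\mathbb E[\varphi(V)(U(t)-u(t,V))]$. Both $K(1-\xi')-\varphi=K(\xi_0-\xi')_+$ and $U(t)-u(t,V)$ are nonincreasing in $V$, and the latter has mean zero. Bounded nonincreasing functions of independent variables have nonnegative covariance (Harris, 1960). Therefore
$$T_2\le\mathbb E[K(1-\xi')(U(t)-u(t,V))]=\mathbb E[u(t,V)-u(t,W)].$$
Up to order, $W$ is obtained from $V$ by lowering at most one coordinate. Thus $u(t,V)-u(t,W)\le\sum_{k\ge2}L_k(t,V)$. Lemma 5 gives $T_2\le\sqrt C\,\Pi(t)$.

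Finally, incentive compatibility gives $u(S,W)\ge Sq(t,W)-\pi(t,W)$. So the integrand of $T_3$ is at most $(t/S-1)\pi(t,W)$, and
$$T_3\le C(e^h-1)Kh\,\Pi(t)\le\frac{8CK\log^2C}{(K-1)^2}\Pi(t)\le\frac{\log^2C}{\sqrt C}\Pi(t)\le3\Pi(t).$$
Here we used $K\ge10C^{3/2}$ and $\log^2C/\sqrt C\le16/e^2$. Altogether, $Z(t)-\bar Z(t)\le6\sqrt C\,\Pi(t)/t$.

**Step 3: Conclusion.** We have
$$e(t)\le\frac{\mathbb E[1-\xi]}{g_-}\le\frac C{K+1}\le\frac1{10\sqrt C}.$$
In particular, $\mu=1-e(1)\ge0.9$. By (9) and (10),
$$\mathbb E[u-\mu q]\le(0.6-0.9)\,\mathbb E[\Pi(M)/M]\le0.$$
Hence $\mathbb Eu\le m\mu$. ∎

## C Proofs of the Negative Results

Throughout this appendix, $\bar v=1$ and $G$ has a density.

**Lemma 7.** Let $Y_j$ be the average of an agent's $j$ highest values. For $\varepsilon\in(0,1]$, put
$$T=\{(1+\varepsilon)Y_j>M\},\qquad X=(1+\varepsilon)Y_j-M-\mu\varepsilon.$$
If $\mathbb E[X;T]>0$, then $\mathrm{OPT}(m)>m\mu$ for every $m$.

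*Proof.* Offer, for free, any one object with probability $1/2$, or any $j$ objects with probability $(1+\varepsilon)/(2j)$ each. Types in $T$ take the second kind of option, so $\mathbb E[u-\mu q]=\mathbb E[X;T]/2$.

Scale this menu by $\zeta=\min\{m,1-m\}$, and add the favorite object with probability $m-\zeta\mathbb Eq$. The resulting mechanism is symmetric and feasible. It yields $m\mu+\zeta\,\mathbb E[X;T]/2$. ∎

Note that $X\ge-\varepsilon$ on $T$, and that $\{X>0\}\subset T$.

**Lemma 8.** Suppose that $G(a)\le Ba$ on $[0,1/2]$, where $B\ge1$. If $1-\mu\le1/(2B)$ and $2^K\ge4B$, then $R(m)=m\mu$.

*Proof.* For $a\ge1-\mu$, clearly $\Psi_\mu(a)\le0$. For smaller $a$, we have $H(a)\le Ba\,2^{1-K}\le a/2$ and $N(a)\ge a(1-H(a))\ge a/2$. So (2) again gives $\Psi_\mu(a)\le0$.

Apply Lemma 3 to the allocation and payment rules of any reduced mechanism, with $b(t)=t$, $f(t)=t-\mu$, and $\omega\equiv1$. Its residual surplus is at most $m\mu$. ∎

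### C.1 Proof of Theorem 3(ii)

Let $\sigma=20K^{-1/3}$ and $\varepsilon=2K^{-2/3}$. Let $g=1$ on $[1-1/K,1]$ and $g=1/(K\sigma)$ on $(1/2,1-1/K)$. On $[0,1/2]$, let $g$ be the constant that makes the total mass one. For large $K$ this constant lies in $[1,2]$, so the density ratio is at most $2K\sigma=40K^{2/3}\le C$.

For $y\le1/2$, we have $\Pr(M<1-y)\le e^{-y/\sigma}$. Thus $\mu\to1$, and Lemma 8 gives $R(m)=m\mu$ for large $K$. Also, for large $K$,
$$1-\mu\ge\int_0^\sigma G(1-y)^Kdy\ge\sigma(1-2/K)^K\ge\sigma/8.$$

Apply Lemma 7 with $j=2$. Let $T_0$ be the event that at least two values exceed $1-1/K$. Its probability tends to $1-2/e>1/4$. On $T_0$,
$$X\ge\varepsilon(1-\mu)-2/K\ge3/K.$$
On $T\setminus T_0$, the second-highest value is at most $1-1/K$ and lies within $2\varepsilon$ of $M$. Given $M=t\ge3/4$, a union bound shows that this has probability at most $2\varepsilon/(\sigma G(t))\le3\varepsilon/\sigma$. Therefore
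$$\mathbb E[X;T]\ge\frac3{4K}-\varepsilon\Bigl(\frac{3\varepsilon}\sigma+e^{-1/(4\sigma)}\Bigr)=\frac{3/4-3/5-o(1)}K>0.\qquad∎$$

### C.2 Proof of Theorem 4

Fix $K\ge2$, and let $S(y)=1-G(1-y)$. Since $yS'(y)/S(y)\to0$, we have $S(a\varepsilon)/S(\varepsilon)\to1$ as $\varepsilon\downarrow0$ for each $a>0$.

Apply Lemma 7 with $j=K$. Let $T_0$ be the event that all values exceed $1-(1-\mu)\varepsilon/4$. On $T_0$ we have $X\ge(1-\mu)\varepsilon/2$, and $\Pr(T_0)=(1+o(1))S(\varepsilon)^K$. It therefore suffices to show that
$$\Pr(T)\le(1+o(1))S(\varepsilon)^K.\tag{11}$$

On $T$, all gaps are below $K\varepsilon$. Splitting according to whether $1-M\le\varepsilon$ gives
$$\Pr(T)\le S((K+1)\varepsilon)^K+K\int_\varepsilon^1\bigl(S(y+K\varepsilon)-S(y)\bigr)^{K-1}S'(y)\,dy.$$
Fix $\delta\in(0,1/4)$, and choose $y_0$ with $yS'/S\le\delta$ on $(0,2y_0]$. On $[\varepsilon,2y_0]$, the derivative $S'$ is bounded by the decreasing function $\delta S(\varepsilon)\varepsilon^{-1}(y/\varepsilon)^{\delta-1}$. For $K\varepsilon\le y_0$, the range $[\varepsilon,y_0]$ therefore contributes at most
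$$\frac{(K\delta)^KS(\varepsilon)^K}{K(1-\delta)-1}\le2(K\delta)^KS(\varepsilon)^K.$$
The range $[y_0,1]$ contributes $O(\varepsilon^{K-1})$, because the density is bounded there. This is $o(S(\varepsilon)^K)$, since $S(\varepsilon)\ge S(y_0)(\varepsilon/y_0)^\delta$ and $K\delta<K-1$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves (11).

Hence $\mathrm{OPT}(m)>m\mu$ for all $K\ge2$ and all $m$. For large $K$, Lemma 8 gives $R(m)=m\mu$, so the reduction fails.

For the displayed example, the hazard rate is $1/[(1-t)(1-\log(1-t))]$. It satisfies the hypothesis and is increasing, so $G$ is NBUE. Noda and Okada (Theorem 6) show that if $G^K$ is NBUE, then so is $G^{K+1}$. By their Theorem 4, no screening is then optimal in the reduced market for every $K\ge1$. It is thus efficient with one object type, while $R(m)=m\mu<\mathrm{OPT}(m)$ for every $K\ge2$. ∎
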